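# SHARP DISTRIBUTION-FREE ERROR BOUNDS AND GAUSSIAN APPROXIMATION FOR THE RECIPROCAL OF THE EMPIRICAL RENEWAL FUNCTION

Claude

*Autonomous unpublished manuscript*

□ *We study the empirical estimate of the renewal function $H(t)$ based on $l$ independent positive interarrival times with an arbitrary common distribution. No moment, tail or smoothness condition is imposed, and $t$ ranges over $[0,\infty)$. Errors are measured for the reciprocal $p=1/(1+H)$ and its estimate $\hat p_l$. For every $l$, the worst-case probability that the curve $(p,\hat p_l)$ leaves a closed convex set equals the corresponding probability for the graph of the uniform empirical distribution function. Hence the Kolmogorov band and the Dvoretzky–Kiefer–Wolfowitz–Massart inequality hold for $p$ with their sharp constants, and $\hat p_l$ is asymptotically minimax. The relative error of the estimate of $1+H(t)$ tends to zero as long as $H(t)=o(l)$. We further prove that $\hat p_l$ differs from a sample mean of bounded functions by $O_P(\ln l/l)$, uniformly in time and in the distribution, and by $O(1/l)$ in root mean square at each time. This yields a Komlós–Major–Tusnády approximation of optimal order and bootstrap bands that are asymptotically valid uniformly over all distributions. It also yields a mean squared error that matches a two-point lower bound, up to an absolute factor, at every distribution and every positive time.*

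**Keywords** Bootstrap method; Confidence band; Heavy tails; Renewal function; Strong approximation.

**Mathematics Subject Classification** 62G05; 60K05; 62G15; 60F17.

## 1. INTRODUCTION

The expected number of warranty claims, failures or requests to a server up to a given time is described by a renewal function (rf). In applications the interarrival-time distribution (itd) is unknown and may be heavy-tailed. Its moments cannot be verified from a finite sample. One therefore wants to know how accurately, and how far into the future, the rf can be estimated when nothing is assumed about the itd.

Let $\tau_1,\tau_2,\dots$ be i.i.d. positive interarrival times with the distribution function (df) $F(t)=\mathbb P\{\tau_1\le t\}$. The rf is
$$H(t)=\sum_{n=1}^\infty F^{*n}(t),\qquad t\ge0. \tag{1}$$
If $\widehat F_l$ is the empirical df of the sample $\tau_1,\dots,\tau_l$, the empirical rf is
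$$\widehat H_l(t)=\sum_{n=1}^\infty \widehat F_l^{*n}(t). \tag{2}$$

Frees[8] estimated the first $k$ terms of (1) by $U$-statistics and obtained consistency and pointwise asymptotic normality. His estimate is compared with (2) in Ref.[18], and the asymptotics of (2) on bounded intervals are treated in Ref.[12]. Grübel and Pitts[11] linearized the map $F\mapsto H$. For a fixed itd satisfying moment conditions, they obtained consistency, a Gaussian limit and bootstrap confidence regions on the whole axis. Large-time estimates for itds with a finite mean and an infinite variance were developed under tail assumptions in Refs.[1,17].

Markovich and Krieger[15] addressed light- and heavy-tailed itds together and raised the questions considered here. On which time interval is an estimate accurate? How many terms $k$ are needed? Can the bootstrap assess the error? For a histogram-type estimate with $k\sim l^\rho$, $\rho<1/3$, they stated rates $l^{-\alpha}$, $\alpha<1/2$, and a confidence band on a fixed interval, assuming a lower bound for the tail. To our knowledge, no sharp error bound or Gaussian approximation has been available that is uniform both in time and in the itd.

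In this paper we obtain such results for (2) on the scale
$$p(t)=\frac1{1+H(t)},\qquad \hat p_l(t)=\frac1{1+\widehat H_l(t)}. \tag{3}$$
Note that $\hat p_l/p=(1+H)/(1+\widehat H_l)$, so bounds on this scale are bounds on the relative error of the rf.

Our first main result identifies the exact worst case for every convex error criterion and every sample size. It is the uniform empirical df. For instance,
$$\mathbb P\Big\{\sqrt l\,\sup_{t\ge0}|\hat p_l(t)-p(t)|>z\Big\}\le 2e^{-2z^2},\qquad z>0, \tag{4}$$
holds for every itd. The second main result is a linearization of $\hat p_l$ whose remainder bound involves only absolute constants. It determines the error at each individual itd, up to a term of order $1/l$. It also carries the approximation of Komlós, Major and Tusnády[14] and the bootstrap over to $p$.

We use the classical convolution identity for the difference of two rfs, formula (5) below. Linearization by this identity goes back at least to Ref.[11], and Tortorella[19] bounded the difference of two rfs by that of the dfs. The new ingredients are the common mixture representation (6) and the envelope for increments of the twofold convolved renewal measure in Lemma A.1.

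Section 2 states the results and Section 3 illustrates them. Their scope is discussed in Section 4. All proofs are collected in the Appendix.

## 2. THE RECIPROCAL OF THE EMPIRICAL RENEWAL FUNCTION

Let $\mathcal F$ be the set of all probability distributions on $(0,\infty)$. For a signed measure $Q$ on $[0,\infty)$ we write $Q(t)=Q[0,t]$, which is zero for $t<0$. Let $\overline F=1-F$, and let $\delta_x$ be the unit mass at $x$. Put
$$U_F=\sum_{n\ge0}F^{*n},\qquad p_F(t)=1/U_F(t).$$
For the true itd we omit the index, so that $U(t)=1+H(t)$. The function $U_F$ is finite, subadditive and unbounded. From $U_F*F=U_F-\delta_0$ one gets
$$U_G-U_F=U_F*U_G*(G-F),\qquad F,G\in\mathcal F. \tag{5}$$

Throughout, $l\ge2$, $\|\cdot\|$ is the supremum norm, and $B$ is a standard Brownian bridge. The letters $C,c$ denote positive *absolute* constants, which may change from line to line. Finally,
$$\Gamma_l(u)=\frac1l\sum_{i=1}^l\mathbf 1\{\xi_i<u\},\qquad 0\le u\le1,$$
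where the $\xi_i$ are independent and uniform on $(0,1)$.

### 2.1. Comparison with the Uniform Empirical Distribution Function

Two reciprocal rfs are always mixtures of the two tails with the *same* mixing measure.

**Theorem 2.1.1.** *For any $F,G\in\mathcal F$ and $t\ge0$ there is a measure $m$ on $[0,t]$ of mass at most one such that*
$$p_F(t)=\int\overline F\,dm,\qquad p_G(t)=\int\overline G\,dm. \tag{6}$$
*Consequently, $(p_F(t),p_G(t))$ lies in the closed convex hull of $\{(\overline F(y),\overline G(y)):y\ge0\}$.*

In particular $\|p_F-p_G\|\le\|F-G\|$, which can also be read from (5). For the empirical rf, (6) leads to an exact result.

**Theorem 2.1.2.** *For every $l$ and every closed convex set $K\subset\mathbb R^2$,*
$$\inf_{F\in\mathcal F}\mathbb P\{(p(t),\hat p_l(t))\in K\ \text{for all }t\ge0\}=\mathbb P\{(u,\Gamma_l(u))\in K\ \text{for all }u\in[0,1]\}. \tag{7}$$
*The infimum is approached by the Pareto itds $\overline F(y)=y^{-1/j}$, $y\ge1$, as $j\to\infty$.*

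Thus every distribution-free band for a df that is defined by a closed convex region is a band for $p$, with the same critical values.

**Corollary 2.1.1.** *Let $F\in\mathcal F$.*

(a) *Inequality (4) holds. If $d$ is the $(1-\chi)$-quantile of $\sup_u|\Gamma_l(u)-u|$, $0<\chi<1$, then with probability at least $1-\chi$*
$$\frac1{\hat p_l(t)+d}-1\le H(t)\le\frac1{(\hat p_l(t)-d)_+}-1\qquad\text{for all }t\ge0, \tag{8}$$
*where $1/0=\infty$. No smaller $d$ has this property for all $F$.*

(b) *For $M\ge1$ and $0<\varepsilon\le1$,*
$$\mathbb P\bigg\{\sup_{t:\,1+H(t)\le M}\bigg|\frac{1+H(t)}{1+\widehat H_l(t)}-1\bigg|>\varepsilon\bigg\}\le4\exp\Big(-\frac{l\varepsilon^2}{4M}\Big). \tag{9}$$

(c) *For $\lambda\ge1$, the probability that $1+H(t)>\lambda(1+\widehat H_l(t))$ for some $t\ge0$ is at most $1/\lambda$.*

By (9), the estimate is accurate as long as the expected number of renewals is $o(l)$. This horizon cannot be extended to large multiples of $l$ without assumptions. Indeed, suppose $1+H(t)\ge4l$ and put $G=(1-\frac1{2l})F+\frac1{2l}\delta_{t+1}$. Then $U_G(t)\le1/\overline G(t)\le U_F(t)/2$. Yet samples from $F$ and $G$ can be made to coincide with probability at least $1/2$.

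The next theorem is the analogue for rfs of the minimax theorem of Dvoretzky, Kiefer and Wolfowitz[5].

**Theorem 2.1.3.** *For every $z>0$,*
$$\lim_{l\to\infty}\ \inf_{\tilde p}\ \sup_{F\in\mathcal F}\mathbb P\{\sqrt l\,\|\tilde p-p_F\|>z\}=\mathbb P\{\|B\|>z\}=2\sum_{n\ge1}(-1)^{n-1}e^{-2n^2z^2},$$
*where the infimum is over all estimates based on $l$ observations. The limit is attained by $\hat p_l$.*

### 2.2. Linearization and Gaussian Approximation

For a particular itd the error may be much smaller than in the worst case. Put $V=U*U$ and
$$h_t(x)=p(t)^2\big(V(t)-V(t-x)\big),\qquad \sigma_t^2=\operatorname{var}h_t(\tau_1). \tag{10}$$
Then $0\le h_t\le1$ and $\mathbb Eh_t(\tau_1)=p(t)$, so $\sigma_t^2\le p(t)(1-p(t))$. We consider the remainder
$$R_l(t)=\hat p_l(t)-\frac1l\sum_{i=1}^lh_t(\tau_i).$$

**Theorem 2.2.1.** *For all $F\in\mathcal F$, $l\ge2$ and $x\ge0$,*
$$\mathbb P\{\|R_l\|>C(\ln l+x)/l\}\le e^{-x}, \tag{11}$$
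$$\sup_{t\ge0}\mathbb ER_l(t)^2\le C/l^2. \tag{12}$$

The centered Gaussian process
$$Z_F(t)=p(t)^2\int_{[0,t]}B\big(\overline F(t-s)\big)\,V(ds) \tag{13}$$
has the covariance $\operatorname{cov}(h_s(\tau_1),h_t(\tau_1))$ and satisfies $\|Z_F\|\le\|B\|$.

**Theorem 2.2.2.** *For every $F\in\mathcal F$ and $l\ge2$, the sample and $B$ can be defined on one probability space so that*
$$\mathbb P\big\{\|\sqrt l(\hat p_l-p)-Z_F\|>C(\ln l+x)/\sqrt l\,\big\}\le e^{-x},\qquad x\ge0.$$
*This order cannot be improved uniformly in $F$. For each sufficiently large $l$ there is a Pareto itd for which, under every joint construction, the norm exceeds $c\ln l/\sqrt l$ with probability at least $1/2$.*

In particular, the functional central limit theorem for $\hat p_l$ holds on $[0,\infty)$ for every itd. The next theorem describes the mean squared error. It shows that the order $\sigma_t^2/l+1/l^2$ is unavoidable even if the itd is known to be one of two given distributions.

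**Theorem 2.2.3.** *For all $F\in\mathcal F$, $t>0$ and $l\ge2$,*
$$\Big|\big(\mathbb E(\hat p_l(t)-p(t))^2\big)^{1/2}-\frac{\sigma_t}{\sqrt l}\Big|\le\frac Cl.$$
*Moreover, there is $G\in\mathcal F$, depending on $F,t,l$, such that every estimate $\tilde p$ obeys*
$$\max\big\{\mathbb E_F(\tilde p-p_F(t))^2,\ \mathbb E_G(\tilde p-p_G(t))^2\big\}\ge c\Big(\frac{\sigma_t^2}l+\frac1{l^2}\Big).$$

By (12) and Lindeberg's theorem, $\sqrt l(\hat p_l(t)-p(t))/\sigma_t$ is asymptotically standard normal along any sequence of itds and times with $l\sigma_t^2\to\infty$.

### 2.3. Selection of *k* and Bootstrap Bands

Let $\widehat H_l(t,k)$ be the sum of the first $k$ terms of (2). For every sample,
$$\sup_{t\ge0}\bigg|\frac1{1+\widehat H_l(t,k)}-\hat p_l(t)\bigg|=\frac1{k+1}. \tag{14}$$
Hence the truncation error is $o(l^{-1/2})$ on the whole axis if and only if $k/\sqrt l\to\infty$. The choice $k=l$ preserves all upper bounds of Section 2.2, so they require no data-dependent selection of $k$.

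Let $\hat p_l^*$ be the estimate (3) computed from $l$ observations drawn with replacement from the sample.

**Theorem 2.3.1.** *For every $F\in\mathcal F$ and $l\ge2$, one can construct the sample, the re-sample, and a copy $Z^*$ of $Z_F$ that is independent of the sample, such that*
$$\mathbb P\big\{\|\sqrt l(\hat p_l^*-\hat p_l)-Z^*\|>C\ln^2l/\sqrt l\,\big\}\le Cl^{-5}.$$

This gives a band that adapts to the unknown $\sigma_t$. Let $\hat\sigma_t^2$ be the conditional expectation of $l(\hat p_l^*(t)-\hat p_l(t))^2$ given the sample, and let $\epsilon_l=\ln^3l/\sqrt l$. Let $c^*$ be the conditional $(1-\chi)$-quantile of
$$\widehat S^*=\sup_{t\ge0}\frac{\sqrt l\,|\hat p_l^*(t)-\hat p_l(t)|}{\hat\sigma_t+\epsilon_l},$$
and put $d(t)=(c^*+1)(\hat\sigma_t+\epsilon_l)/\sqrt l$.

**Corollary 2.3.1.** *For $0<\chi<1$ there is $l_0(\chi)$ such that, for all $l\ge l_0(\chi)$ and all $F\in\mathcal F$,*
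$$\mathbb P\{|\hat p_l(t)-p(t)|\le d(t)\ \text{for all }t\ge0\}\ge1-\chi-C/l.$$
*With probability at least $1-C/l$, one also has $d(t)\le C\big(\sigma_t\sqrt{\ln l/l}+\ln^{7/2}l/l\big)$ for all $t\ge0$.*

At each time, this width is within logarithmic factors of the rate $\sigma_t/\sqrt l+1/l$ in Theorem 2.2.3.

## 3. EXAMPLES

Let $l=1000$ and $\chi=0.05$. By (4), one may use $d=0.043$ in (8). At a time where $\widehat H_l(t)=1$, the simultaneous band gives $0.84\le H(t)\le1.19$, whatever the itd.

For the exponential itd with mean one, $U(t)=1+t$ and $V(t)=1+2t+t^2/2$. Hence $th_t(x)\to x$ and, by dominated convergence, $t\sigma_t\to1$ as $t\to\infty$. If $t\to\infty$ and $t=o(\sqrt l)$, the relative error $\hat p_l(t)/p(t)-1$ is asymptotically normal with standard deviation $l^{-1/2}$.

Now let $\overline F$ be regularly varying with index $-\alpha$, $0<\alpha<1$. This covers the Pareto itd with infinite mean simulated in Ref.[15]. Then $\overline F(t)/p(t)\to\sin(\pi\alpha)/(\pi\alpha)$ (Ref.[7], Section XIV.3). For $x>t$ we have $h_t(x)\ge U(t/2)^2/U(t)^2\ge1/4$. Therefore $\sigma_t^2$ has the exact order $p(t)$ for large $t$. If $t\to\infty$ and $H(t)=o(l)$, the relative error is asymptotically normal with a standard deviation of exact order $\sqrt{H(t)/l}$. Thus the rate in (9) is attained by each such itd.

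## 4. CONCLUSIONS AND DISCUSSION

On the reciprocal scale, the empirical rf has the basic distribution-free properties of the empirical df. These are exact confidence bands, a sharp exponential inequality, asymptotic minimaxity, a strong approximation of order $\ln l/\sqrt l$ and a valid bootstrap. They hold on the whole time axis for all positive i.i.d. interarrival times.

The two-sided bounds give a small relative error only where $H(t)=o(l)$. For a fixed itd with enough moments, the limit theorems of Ref.[11] remain informative at later times, and our results do not replace them there. The constants in Section 2.1 are explicit. Those in Sections 2.2 and 2.3 are absolute but have not been evaluated, so (8) is the band to use for moderate samples.

We have treated the estimate (2) and its truncations. No claim is made about the estimates of Refs.[8,15]. Since Theorem 2.1.1 is deterministic, it also applies when $\widehat F_l$ is replaced by any other estimate of $F$ with values in $\mathcal F$.

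## APPENDIX

We realize the sample as $\tau_i=\inf\{y:\overline F(y)\le\xi_i\}$. Then $\tau_i>y$ if and only if $\xi_i<\overline F(y)$, so
$$1-\widehat F_l(y)=\Gamma_l(\overline F(y)). \tag{15}$$

Besides standard inequalities (see Ref.[10]), we use two results. First, by Ref.[14], $\Gamma_l$ and $B$ can be constructed so that
$$\mathbb P\Big\{\sup_u|\sqrt l(\Gamma_l(u)-u)-B(u)|>C(\ln l+x)/\sqrt l\Big\}\le e^{-x},\qquad x\ge0. \tag{16}$$
For any sequence of constructions, this supremum exceeds $c\ln l/\sqrt l$ with probability tending to one (Ref.[2], Section 4.4).

Second, let $g_{ij}=g_{ji}$, $i\ne j$, be bounded symmetric kernels with $\mathbb Eg_{ij}(x,\tau_j)=0$ for all $x$. Then, for $z\ge1$,
$$\mathbb P\Big\{\Big|\sum_{i\ne j}g_{ij}(\tau_i,\tau_j)\Big|>C(A_1z+A_2z^{3/2}+A_3z^2)\Big\}\le Ce^{-z}, \tag{17}$$
where
$$A_1^2=\sum_{i\ne j}\mathbb Eg_{ij}(\tau_i,\tau_j)^2,\qquad A_2^2=\max_i\sup_x\sum_{j\ne i}\mathbb Eg_{ij}(x,\tau_j)^2,\qquad A_3=\max_{i\ne j}\|g_{ij}\|.$$
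This is the inequality of Refs.[9,13], with the operator norm bounded by $A_1$.

Let $\mathcal M$ be the class of functions $f(x)=m[0,x)$, where $m$ is a measure on $[0,\infty)$ of mass at most one. For $f\in\mathcal M$, Fubini's theorem gives
$$\Big(\int f\,dF,\int f\,dG\Big)=\int\big(\overline F(y),\overline G(y)\big)\,m(dy). \tag{18}$$
A closed convex set that contains all points $(\overline F(y),\overline G(y))$ contains their limit $(0,0)$. It therefore contains the point (18).

*Proof of Theorem* 2.1.1. Put $W=U_F*U_G$ and
$$h_t^{F,G}(x)=p_F(t)p_G(t)\big(W(t)-W(t-x)\big).$$
This function equals $m[0,x)$, where $m$ is the image under $s\mapsto t-s$ of $p_F(t)p_G(t)W$ restricted to $[0,t]$. Since $W(t)\le U_F(t)U_G(t)$, it belongs to $\mathcal M$. The identities $W-W*F=U_G$ and $W-W*G=U_F$ give
$$\int h_t^{F,G}dF=p_F(t),\qquad\int h_t^{F,G}dG=p_G(t). \tag{19}$$
Now apply (18). ∎

Note that $h_t=h_t^{F,F}$. We denote its measure by $m_t$.

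*Proof of Theorem* 2.1.2. If $K$ contains the graph of $\Gamma_l$, it contains the curve $(p,\hat p_l)$, by (15) and Theorem 2.1.1. This proves "$\ge$" in (7).

For the converse take $\tau_i=\xi_i^{-j}$. Fix a rational $u\in(0,1)$ and put $t=u^{-j}$. Then
$$F^{*n}(t)=\mathbb P\Big\{\sum_{i\le n}(u/\xi_i)^j\le1\Big\}\ \uparrow\ (1-u)^n\qquad(j\to\infty).$$
By monotone convergence $U(t)\to1/u$. In the same way $U(t/2)\to1/u$. Almost surely no $\xi_i$ is rational, and then the same argument for the empirical distribution gives $\hat p_l(t)\to\Gamma_l(u)$.

If the graph of $\Gamma_l$ leaves the closed set $K$, it does so at a rational $u\in(0,1)$. The curve $(p,\hat p_l)$ then leaves $K$ for all large $j$. Fatou's lemma proves "$\le$". ∎

*Proof of Corollary* 2.1.1. For (a), apply (7) to the strips $\{|v-u|\le d\}$ and use Massart's inequality $\mathbb P\{\sqrt l\sup_u|\Gamma_l(u)-u|>z\}\le2e^{-2z^2}$ (Ref.[16]). For (c), take $K=\{v\le\lambda u\}$ and use Daniels' formula $\mathbb P\{\sup_u\Gamma_l(u)/u>\lambda\}=1/\lambda$ (Ref.[3]).

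For (b) we use that, for all $n\ge1$, real $\theta$ and $x\ge0$,
$$\mathbb P\Big\{n\sup_u\big(\theta\Gamma_n(u)-(e^\theta-1)u\big)>x\Big\}\le2e^{-x}. \tag{20}$$
To see this, let $N$ be an independent Poisson variable with mean $n$, and put $\Pi(u)=\#\{i\le N:\xi_i<u\}$. The martingale $\exp(\theta\Pi(u)-n(e^\theta-1)u)$ exceeds $e^x$ with probability at most $e^{-x}$. On the event $\{\theta(N-n)\ge0\}$ we have $\theta\Pi\ge\theta n\Gamma_n$. This event is independent of $\Gamma_n$, and it has probability at least $1/2$ because $n$ is a median of $N$. This proves (20).

Apply (20) with $n=l$, $\theta=\pm\varepsilon/2$ and $x=l\varepsilon^2/(4M)$, and use $e^\theta-1-\theta\le\theta^2$. With probability at least $1-4e^{-x}$, the graph of $\Gamma_l$ lies in the convex set $\{|v-u|\le\varepsilon(u+1/M)/2\}$. Now (7) gives (9). ∎

*Proof of Theorem* 2.1.3. The upper bound follows from (7) and Kolmogorov's limit theorem.

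For the lower bound fix an integer $r\ge2$. Consider $F=\sum_{j=1}^r\pi_j\delta_{(2l)^j}$ with all $\pi_j\ge1/(2r)$. For $j<r$ put $t_j=l(2l)^j$ and $q_j=\pi_{j+1}+\dots+\pi_r$. Then $F^{*n}(t_j)\le(1-q_j)^n$, with equality for $n\le l$. Hence $p_F(t_j)-q_j$ is exponentially small in $l$, uniformly in $\pi$.

An estimate of $p_F$ thus yields an estimate of $(q_j)$ from $l$ multinomial trials. At the uniform vector $\pi$, the efficient limit law for this problem is that of $(B(j/r))_{j<r}$. Let $\varepsilon>0$ and apply the local asymptotic minimax theorem (Ref.[20], Theorem 8.11) to the loss $\mathbf 1\{\max_j|x_j|>z+\varepsilon\}$. It bounds the lower limit of the minimax probability from below by $\mathbb P\{\max_j|B(j/r)|>z+\varepsilon\}$. Let $r\to\infty$ and $\varepsilon\to0$. ∎

The remaining proofs depend on the following envelope. It is the probability that two independent points drawn from the normalized renewal measure on $[0,t]$ are closer than $x$.

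**Lemma A.1.** *Put*
$$\psi_t^F(x)=p_F(t)^2\iint_{[0,t]^2}\mathbf 1\{|a-b|<x\}\,U_F(da)U_F(db).$$
*Then $\psi_t^F\in\mathcal M$ and $\int\psi_t^FdF\le2p_F(t)$. For $s\le t$, $x>0$ and $G\in\mathcal F$,*
$$(U_F*U_G)(s-x,s]\le2U_F(t)U_G(t)\sqrt{\psi_t^F(x)\psi_t^G(x)}. \tag{21}$$

*Proof.* The first assertion is clear. By symmetry,
$$\psi_t^F(x)\le2p_F(t)^2\int_{[0,t]}U_F(a-x,a]\,U_F(da).$$
Since $\int U_F(a-x,a]\,F(dx)=(U_F-U_F*F)(a)=1$, the second assertion follows.

Let $\mu,\mu'$ be the restrictions of $U_F,U_G$ to $[0,t]$. For $j\ge0$ put $I_j=[jx,(j+1)x)$ and $J_j=(s-(j+1)x,s-jx]$. If $a\in I_j$ and $a+b\in(s-x,s]$, then $b\in J_j\cup J_{j+1}$. The left-hand side of (21) is therefore at most
$$\sum_j\mu(I_j)\big(\mu'(J_j)+\mu'(J_{j+1})\big)\le2\Big(\sum_j\mu(I_j)^2\Big)^{1/2}\Big(\sum_j\mu'(J_j)^2\Big)^{1/2}.$$
Two points in the same interval are closer than $x$. Hence the last two sums are at most $U_F(t)^2\psi_t^F(x)$ and $U_G(t)^2\psi_t^G(x)$. ∎

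Write $\psi_t=\psi_t^F$. The kernel
$$\kappa_s(x,y)=V(s)-V(s-x)-V(s-y)+V(s-x-y)$$
is the difference of the nonnegative numbers $V(s-x,s]$ and $V(s-y-x,s-y]$. By (21) and symmetry,
$$|\kappa_s(x,y)|\le2U(t)^2\min\{\psi_t(x),\psi_t(y)\},\qquad s\le t. \tag{22}$$
For finite signed measures $D,D'$ on $(0,\infty)$ of total mass zero,
$$(V*D)(s)=-\int V(s-x,s]\,D(dx),\qquad (V*D*D')(s)=\iint\kappa_s\,dD\,dD'.$$
Put $\Lambda(D)=\int\sqrt{\psi_t}\,d|D|$. Since $\psi_t\le1$, we obtain for $s\le t$
$$|(V*D)(s)|\le2U(t)^2\Lambda(D),\qquad|(V*D*D')(s)|\le2U(t)^2\Lambda(D)\Lambda(D'). \tag{23}$$

**Lemma A.2.** *Let $G\in\mathcal F$, $D=G-F$, $p=p_F(t)$, $q=p_G(t)$ and $L=\int h_t\,dD$. Then*
$$|q-p-L|\le\frac{|q-p|\,|L|}p+p\sup_{s\le t}|(V*D*D)(s)|\le\frac{6\Lambda(D)^2}p. \tag{24}$$
*If $dG=(1+f)\,dF$, the right-hand side is at most $12\int f^2dF$.*

*Proof.* Applying (5) twice gives $U_G-U=V*D+U_G*V*D*D$. Evaluate this at $t$, multiply by $-pq$, and use $L=-p^2(V*D)(t)$. The result is
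$$q-p=\frac qpL-pq\,(U_G*V*D*D)(t).$$
Since $qU_G(t)=1$, the first inequality follows. By (19) and (21), both $|q-p|$ and $|L|$ are at most $2\Lambda(D)$. Together with (23), this gives the second inequality. Finally, $\Lambda(D)^2\le\int\psi_t\,dF\int f^2dF\le2p\int f^2dF$. ∎

We prove (11) with weights, since this form is needed for the bootstrap.

**Lemma A.3.** *Let $w_1,\dots,w_l\ge0$ be nonrandom with sum one. Put $\omega=\max_iw_i$ and $G=\sum_iw_i\delta_{\tau_i}$. Then, for $x\ge0$,*
$$\mathbb P\Big\{\sup_{t\ge0}\Big|p_G(t)-\int h_t\,dG\Big|>C\omega(\ln l+x)\Big\}\le e^{-x}.$$

*Proof.* Let $z\ge1$, $\eta=\omega z\ge1/l$ and $D=G-F$. We show that the supremum is at most $C\eta$ outside an event of probability $Cl^5e^{-z}$. The choice $z=x+C\ln l$ then proves the lemma. We may assume $\eta\le1$.

*Step 1: first-order terms.* Apply Bernstein's inequality at the points $u=j/l$ and use monotonicity between them. On an event $\Omega$ of probability at least $1-2le^{-z}$,
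$$\Big|\sum_iw_i\mathbf 1\{\xi_i<u\}-u\Big|\le C(\sqrt{u\eta}+\eta)\qquad\text{for all }u\in[0,1].$$
The right-hand side is concave in $u$, so this inequality describes a convex region. By (18), on $\Omega$,
$$\Big|\int f\,dD\Big|\le C\Big(\Big(\eta\int f\,dF\Big)^{1/2}+\eta\Big)\qquad\text{for all }f\in\mathcal M. \tag{25}$$
Taking $f=h_t^{F,G}$ and $f=h_t$ bounds $|q-p|$ and $|L|$ by $C(\sqrt{p\eta}+\eta)$. This settles all $t$ with $p(t)<\eta$. On the interval $\mathcal T=\{t\ge0:p(t)\ge\eta\}$, it bounds the term $|q-p||L|/p$ in (24) by $C\eta$. It remains to prove
$$|(V*D*D)(s)|\le C\eta\,U(s)\qquad\text{for all }s\in\mathcal T. \tag{26}$$

*Step 2: reduction to a random grid.* We have
$$(V*D*D)(s)=\sum_{i,j}w_iw_jV(s-\tau_i-\tau_j)-2\sum_iw_i(V*F)(s-\tau_i)+(V*F*F)(s).$$
The function $W=V+V*F+V*F*F$ is nondecreasing and right-continuous. It satisfies $W(0)=1$ and $W\le3U^2\le3l^2$ on $\mathcal T$. Let $\mathcal A$ consist of the points of $\mathcal T$ at which $W$ first reaches or exceeds one of the levels $1/l,2/l,\dots$. Then $0\in\mathcal A$ and $|\mathcal A|\le3l^3$.

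Let $\mathcal S$ consist of the points $a$, $a+\tau_i$ and $a+\tau_i+\tau_j$ with $a\in\mathcal A$ and $i,j\le l$. There are at most $9l^5$ of them. For $s\in\mathcal T$, let $s'$ be the largest point of $\mathcal S$ not exceeding $s$. For each shift $v\in\{0,\tau_i,\tau_i+\tau_j\}$, the interval $(s'-v,s-v]$ misses $\mathcal A$. Hence $W$ increases by at most $1/l$ on it. It follows that the values of $V*D*D$ at $s$ and $s'$ differ by at most $4/l\le4\eta$. Since $1\le U(s')\le U(s)$, it suffices to prove (26) on $\mathcal S\cap\mathcal T$.

*Step 3: one grid point.* Fix one of the expressions that define $\mathcal S$. Condition on the at most two observations occurring in it, so that its value $s$ is fixed. Suppose $s\in\mathcal T$, and write $p=p(s)\ge\eta$ and $\psi=\psi_s$. Then
$$p^2(V*D*D)(s)=\sum_{i,j}w_iw_jg(\tau_i,\tau_j),\qquad g(x,y)=p^2\big(V*(\delta_x-F)*(\delta_y-F)\big)(s).$$
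The kernel $g$ is symmetric and $\int g(x,y)F(dy)=0$. By (22) and (23),
$$|g(x,y)|\le4(\psi(x)+2p),\qquad|g(x,y)|\le2b(x)b(y).$$
Here $b=\sqrt\psi+\int\sqrt\psi\,dF$ satisfies $b\le2$ and $\int b^2dF\le8p$.

Consider the terms with $i=j$ and the terms that contain a conditioned observation. By the first bound on $g$, they contribute at most $20\omega(\int\psi\,dG+2p)$. On $\Omega$ this is at most $C\eta p$, by (25) with $f=\psi$.

The other terms form a sum of the type (17) in the remaining observations. By the second bound on $g$,
$$A_1\le C\omega p,\qquad A_2\le C\omega^{3/2}p^{1/2},\qquad A_3\le C\omega^2.$$
Outside an event of conditional probability $Ce^{-z}$, their sum is therefore at most $C(p\eta+p^{1/2}\eta^{3/2}+\eta^2)\le C\eta p$ in absolute value. Dividing by $p^2$ and taking the union over the grid proves (26). ∎

*Proof of Theorem* 2.2.1. Inequality (11) is Lemma A.3 with $w_i=1/l$. To prove (12), fix $t$, write $p=p(t)$, and put
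$$G_n=\frac1{l+1}\Big(\delta_{t+1}+\sum_{i\le n}\delta_{\tau_i}+(l-n)F\Big),\qquad Y_n=p_{G_n}(t),\qquad 0\le n\le l.$$
Let $D_n=G_n-G_{n-1}=(\delta_{\tau_n}-F)/(l+1)$. Since $U_G(t)\le1/\overline G(t)$ for every $G$, we have $Y_n\ge1/(l+1)$. By Theorem 2.1.1, $|Y_0-p|\le1/l$ and $|Y_l-\hat p_l(t)|\le1/l$.

*Step 1: the bias.* Put $\rho_n=Y_n^{-1}\int\psi_t^{G_n}dF$. By (20) with $\theta=-1$, there is $\zeta_n\ge0$ with $\mathbb P\{\zeta_n>x\}\le2e^{-x}$ such that $nu\le2n\Gamma_n(u)+2\zeta_n$ for all $u$. Set $\zeta_0=0$. Then $l\overline F\le2(l+1)\overline G_n+2\zeta_n$. By (18) and Lemma A.1,
$$l\int\psi_t^{G_n}dF\le4(l+1)Y_n+2\zeta_n.$$
Hence $\rho_n\le8+4\zeta_n$. Let $\Lambda_n$ denote $\Lambda$ formed with $G_n$ in place of $F$. For $i>n$ we get
$$\mathbb E\big(\Lambda_n(D_i)^2\mid\tau_1,\dots,\tau_n\big)\le4Y_n\rho_n/l^2,\qquad\mathbb E\rho_n^2\le C. \tag{27}$$
Apply (24) to the pair $G_n,G_{n+1}$. The linear term has conditional mean zero, so $|\mathbb E(Y_{n+1}-Y_n)|\le24\,\mathbb E\rho_n/l^2$. Summation gives
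$$|\mathbb E_FY_l-p_F(t)|\le C/l\qquad\text{for every }F\in\mathcal F. \tag{28}$$

*Step 2: the nonlinear part.* Write the Hoeffding decomposition (see Ref.[6]) as
$$Y_l=\mathbb EY_l+\sum_iy(\tau_i)+r,$$
where $r$ collects the orthogonal components of order at least two.

For $a,b\in[0,1]$ put $G=G_{l-2}$, $G'=G+aD_{l-1}+bD_l$ and $\phi(a,b)=p_{G'}(t)$. Then $G'\in\mathcal F$. It retains the atom at $t+1$, and Theorem 2.1.1 gives $1/(l+1)\le\phi\le3Y_{l-2}$. By (5), $U_{G'}=U_G*Q$, where $Q=\delta_0+U_{G'}*(G'-G)$ has total variation at most $5$ on $[0,t]$.

In the Banach algebra of signed measures on $[0,t]$ under truncated convolution, $U_{G'}$ is the inverse of $\delta_0-G'$. Differentiating this inverse gives
$$\partial_a\partial_b\phi=2\phi^3\,(U_{G'}^{*2}*D_{l-1})(t)\,(U_{G'}^{*2}*D_l)(t)-2\phi^2\,(U_{G'}^{*3}*D_{l-1}*D_l)(t).$$
Substitute $U_{G'}^{*2}=U_G^{*2}*Q^{*2}$ and apply (23) at $G$. This yields
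$$|\partial_a\partial_b\phi|\le C\,\Lambda_{l-2}(D_{l-1})\Lambda_{l-2}(D_l)/Y_{l-2}.$$
The same bound holds for $\Delta=\phi(1,1)-\phi(1,0)-\phi(0,1)+\phi(0,0)$. By conditional independence and (27), $\mathbb E\Delta^2\le C/l^4$.

The Hoeffding components that involve both $\tau_{l-1}$ and $\tau_l$ are the same for $Y_l=\phi(1,1)$ and for $\Delta$. Each component of $r$ involves some pair of observations. By symmetry, $\mathbb Er^2\le\binom l2\mathbb E\Delta^2\le C/l^2$.

*Step 3: the linear part.* Changing one observation changes $Y_l$ by at most $1/l$, so $|y|\le1/l$. Put $f=ly-h_t+p$ and $v=\int f^2dF$. Then $|f|\le2$ and $\int f\,dF=0$. We claim that $v\le C/l$.

We may assume $v>4/l$. Then $dF'=(1+f/\sqrt{lv})\,dF$ defines an element of $\mathcal F$. The likelihood ratio of the sample has the second moment $(1+1/l)^l\le e$, so $|\mathbb E_{F'}r|\le C/l$. Therefore
$$\mathbb E_{F'}Y_l-\mathbb E_FY_l=l\int y\,dF'+O(1/l).$$
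The statistic $Y_l$ does not depend on $F$, so (28) applies to both $F$ and $F'$. With Lemma A.2, it shows that the same difference equals $\int(h_t-p)\,dF'+O(1/l)$. All implied constants are absolute. Subtraction gives $\sqrt{v/l}=\int f\,dF'\le C/l$, as claimed.

Finally,
$$R_l(t)=(\hat p_l(t)-Y_l)+(\mathbb EY_l-p)+\frac1l\sum_if(\tau_i)+r,$$
and each of the four terms has $L_2$-norm at most $C/l$. ∎

*Proof of Theorem* 2.2.2. By (15) and (18),
$$\frac1l\sum_ih_t(\tau_i)-p(t)=\int\big(\Gamma_l(\overline F)-\overline F\big)\,dm_t,\qquad Z_F(t)=\int B(\overline F)\,dm_t. \tag{29}$$
Since $m_t$ has mass at most one, (11) and (16) give the upper bound.

For the lower bound take $\tau_i=\xi_i^{-j}$ and $t=u^{-j}$, as in the proof of Theorem 2.1.2. As $j\to\infty$, the mass of $m_t$ is at least $U(t/2)^2/U(t)^2\to1$. Moreover, $\overline F\ge u$ on $[0,t]$ and $\int\overline F\,dm_t=p(t)\to u$. Thus the image of $m_t$ under $\overline F$ tends weakly to $\delta_u$. For each rational $u\in(0,1)$ we conclude that, almost surely,
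$$Z_F(t)\to B(u),\qquad\sqrt l(\hat p_l(t)-p(t))\to\sqrt l(\Gamma_l(u)-u).$$
Each of these limits involves only one of the two marginal laws.

Suppose that for every $j$ some construction has error at most $c\ln l/\sqrt l$ with probability at least $1/2$. The joint laws of $(\Gamma_l(u),B(u))$, $u$ rational, are tight. Take a weak limit and apply the portmanteau theorem to finite sets of rationals. In the limit, the supremum in (16) is at most $c\ln l/\sqrt l$ with probability at least $1/2$. For large $l$ this contradicts the lower bound quoted after (16). ∎

*Proof of Theorem* 2.2.3. The first assertion follows from (12) and the triangle inequality in $L_2$.

If $\sigma_t\sqrt l\ge24$, take $dG=\big(1+(h_t-p(t))/(\sigma_t\sqrt l)\big)dF$. Lemma A.2 gives
$$p_G(t)-p_F(t)\ge\sigma_t/\sqrt l-12/l\ge\sigma_t/(2\sqrt l).$$

Otherwise put $\varepsilon=1/(2l)$, $F_1=(1-\varepsilon)F+\varepsilon\delta_{t/3}$ and $F_2=(1-\varepsilon)F+\varepsilon\delta_{t+1}$. By (19) and subadditivity,
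$$p_{F_2}(t)-p_{F_1}(t)=\varepsilon\,\frac{(U_{F_1}*U_{F_2})(2t/3)}{U_{F_1}(t)U_{F_2}(t)}\ge\varepsilon\,\frac{U_{F_1}(t/3)U_{F_2}(t/3)}{U_{F_1}(t)U_{F_2}(t)}\ge\frac\varepsilon9.$$
Choose $G\in\{F_1,F_2\}$ with $|p_G(t)-p_F(t)|\ge\varepsilon/18$.

In both cases $a=|p_G(t)-p_F(t)|\ge c(\sigma_t/\sqrt l+1/l)$ and $\int\sqrt{dF\,dG}\ge1-1/(2l)$. The two laws $P,P'$ of the sample thus have Hellinger affinity at least $1/2$. Hence $\int\min(dP,dP')\ge1/8$. The sum of the two risks is at least $(a^2/2)\int\min(dP,dP')\ge a^2/16$. ∎

*Proof of* (14). Let $G=\widehat F_l$ and $U_k=\sum_{n=0}^kG^{*n}(t)$. We have
$$U_G(t)-U_k\le G^{*(k+1)}(t)\,U_G(t),\qquad U_k\ge(k+1)G^{*(k+1)}(t).$$
Hence $0\le1/U_k-1/U_G(t)\le1/(k+1)$. The upper bound is approached as $t\to\infty$. ∎

*Proof of Theorem* 2.3.1. We may assume that $l$ is large. Each bound below holds outside an event of probability $Cl^{-5}$.

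Re-sample the $\xi_i$ by the quantile method. The empirical df of the re-sample is then $\Gamma_l'\circ\Gamma_l$, where $\Gamma_l'$ is an independent copy of $\Gamma_l$. The relative frequencies $w_i$ of the observations are independent of the sample. Since $\mathbb P\{\max_ilw_i\ge n\}\le l/n!$, we have $\omega\le C\ln l/l$. Apply Lemma A.3 conditionally on the weights, and use (11) and (18). Uniformly in $t$,
$$\hat p_l^*(t)-\hat p_l(t)=\int(\Gamma_l'\circ\Gamma_l-\Gamma_l)(\overline F)\,dm_t+O(\ln^2l/l).$$
By (16), $\sqrt l(\Gamma_l'\circ\Gamma_l-\Gamma_l)=B'\circ\Gamma_l+O(\ln l/\sqrt l)$, where the bridge $B'$ is independent of the sample. In view of (29), it suffices to construct a bridge $B^*$, independent of the sample, with $\|B'\circ\Gamma_l-B^*\|\le C\ln^2l/\sqrt l$.

Let $J$ be the largest integer with $2^{-J}\ge A\ln l/l$, where $A$ is a large absolute constant. For a dyadic interval $I$ of length $|I|\ge2^{-J}$, let $\pi_I$ and $\gamma_I$ be the increments of $\Gamma_l$ and $B'\circ\Gamma_l$ over $I$. By Bernstein's inequality,
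$$\big|\pi_I-|I|\big|\le C\sqrt{|I|\ln l/l}\le|I|/2\qquad\text{for all such }I. \tag{30}$$
Fix a sample satisfying (30). If $|I|>2^{-J}$ and $I_\pm$ are the halves of $I$, define $\nu_I$ by
$$\gamma_{I_\pm}=\frac{\pi_{I_\pm}}{\pi_I}\gamma_I\pm\Big(\frac{\pi_{I_-}\pi_{I_+}}{\pi_I}\Big)^{1/2}\nu_I.$$
By Lévy's construction, the $\nu_I$ are conditionally independent standard normal variables. Define the increments $\beta_I$ of $B^*$ by
$$\beta_{[0,1)}=0,\qquad\beta_{I_\pm}=\tfrac12\beta_I\pm\tfrac12\sqrt{|I|}\,\nu_I.$$
Use new independent normal variables for the shorter intervals, and for all intervals if (30) fails. Given any sample, $B^*$ is a standard bridge. Hence it is independent of the sample.

Gaussian tail bounds give $|\nu_I|\le C\sqrt{\ln l}$ and $|\gamma_I|\le C\sqrt{|I|\ln l}$ for all $I$ with $|I|>2^{-J}$. With (30), this yields
$$|\gamma_{I_\pm}-\beta_{I_\pm}|\le\tfrac12|\gamma_I-\beta_I|+C\ln l/\sqrt l.$$
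By induction, $|\gamma_I-\beta_I|\le C\ln l/\sqrt l$ whenever $|I|\ge2^{-J}$. Every interval $[0,i2^{-J})$ is a disjoint union of at most $J\le C\ln l$ such intervals. Finally, by the reflection principle, both processes oscillate by at most $C\ln l/\sqrt l$ on each dyadic interval of length $2^{-J}$. The required bound follows. ∎

*Proof of Corollary* 2.3.1. Let $S=\sup_t|Z_F(t)|/(\sigma_t+\epsilon_l)$. We first show that
$$\mathbb P\{S>C\sqrt{\ln l}\}\le1/l. \tag{31}$$
Fix $0<a<1$. If $p(t)\le a^2$, then $\sigma_t\le a$. At all other times $V\le a^{-4}$. For two such times, (10) and the monotonicity of $V$ give
$$\big(\mathbb E(Z_F(t)-Z_F(s))^2\big)^{1/2}\le a^{-4}|p(t)^2-p(s)^2|+a^{-2}|(V*F)(t)-(V*F)(s)|^{1/2}.$$
Partition these times by the values of $p^2$ with mesh $a^5$ and of $V*F$ with mesh $a^6$. Then $[0,\infty)$ is covered by $Ca^{-15}$ sets of $L_2$-diameter at most $2a$. Division by $\sigma_t+\epsilon_l$ multiplies distances by at most $2/\epsilon_l$ and makes all variances at most one. Dudley's entropy bound and Gaussian concentration (Ref.[10], Chapter 2) now give (31).

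By Markov's inequality, with probability at least $1-C/l$ the sample is such that the exceptional event of Theorem 2.3.1 has conditional probability at most $l^{-4}$. Call such samples good. We have $|\hat p_l^*-\hat p_l|\le1$ and $\|Z^*\|\le\|B^*\|$. For good samples, the Cauchy–Schwarz inequality therefore bounds the conditional $L_2$-norm of $\|\sqrt l(\hat p_l^*-\hat p_l)-Z^*\|$ by $C\ln^2l/\sqrt l$. Hence
$$\sup_t|\hat\sigma_t-\sigma_t|\le C\epsilon_l/\ln l. \tag{32}$$

Let $S^*$ be the copy of $S$ formed from $Z^*$. For a good sample and large $l$, (31) and (32) show that, with conditional probability at least $1-2/l$,
$$S^*\le C\sqrt{\ln l},\qquad|\widehat S^*-S^*|\le C(S^*+1)/\ln l\le1/2.$$
Thus $s_0-1/2\le c^*\le C\sqrt{\ln l}$, where $s_0$ is the $(1-\chi-2/l)$-quantile of $S$. Together with (32), this proves the bound on $d(t)$.

Inequality (32) and the bounds on $c^*$ concern the sample only. They therefore hold with the same probability in the construction of Theorem 2.2.2. There, with probability at least $1-C/l$,
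$$\sup_t\frac{\sqrt l\,|\hat p_l(t)-p(t)|}{\hat\sigma_t+\epsilon_l}\le S+\frac12.$$
With probability at least $1-\chi-C/l$, the right-hand side is at most $s_0+1/2\le c^*+1$. ∎

## REFERENCES

1. Bebbington, M.; Davydov, Y.; Zitikis, R. Estimating the renewal function when the second moment is infinite. Stochastic Models **2007**, *23*, 27–48.
2. Csörgő, M.; Révész, P. *Strong Approximations in Probability and Statistics*; Academic Press: New York, 1981.
3. Daniels, H.E. The statistical theory of the strength of bundles of threads. I. Proc. Roy. Soc. London A **1945**, *183*, 405–435.
4. Darling, D.A. The influence of the maximum term in the addition of independent random variables. Trans. Amer. Math. Soc. **1952**, *73*, 95–107. (The dominance of a sum by its largest term, which underlies the Pareto limit in Theorem 2.1.2, goes back to this paper.)
5. Dvoretzky, A.; Kiefer, J.; Wolfowitz, J. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. Ann. Math. Statist. **1956**, *27*, 642–669.
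6. Efron, B.; Stein, C. The jackknife estimate of variance. Ann. Statist. **1981**, *9*, 586–596.
7. Feller, W. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd Ed.; Wiley: New York, 1971.
8. Frees, E.W. Nonparametric renewal function estimation. Ann. Statist. **1986**, *14*, 1366–1378.
9. Giné, E.; Latała, R.; Zinn, J. Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*; Birkhäuser: Boston, 2000; 13–38.
10. Giné, E.; Nickl, R. *Mathematical Foundations of Infinite-Dimensional Statistical Models*; Cambridge University Press: Cambridge, 2016.
11. Grübel, R.; Pitts, S.M. Nonparametric estimation in renewal theory I: the empirical renewal function. Ann. Statist. **1993**, *21*, 1431–1451.
12. Harel, M.; O'Cinneide, C.A.; Schneider, H. Asymptotics of the sample renewal function. J. Math. Anal. Appl. **1995**, *189*, 240–255.
13. Houdré, C.; Reynaud-Bouret, P. Exponential inequalities, with constants, for U-statistics of order two. In *Stochastic Inequalities and Applications*; Birkhäuser: Basel, 2003; 55–69.
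14. Komlós, J.; Major, P.; Tusnády, G. An approximation of partial sums of independent RV's, and the sample DF. I. Z. Wahrsch. Verw. Gebiete **1975**, *32*, 111–131.
15. Markovich, N.M.; Krieger, U.R. Nonparametric estimation of the renewal function by empirical data. Stochastic Models **2006**, *22*, 175–199.
16. Massart, P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab. **1990**, *18*, 1269–1283.
17. Necir, A.; Rassoul, A.; Meraghni, D. POT-based estimation of the renewal function of interoccurrence times of heavy-tailed risks. J. Probab. Stat. **2010**, Article ID 965672.
18. Schneider, H.; Lin, B.-S.; O'Cinneide, C. Comparison of nonparametric estimators for the renewal function. Appl. Statist. **1990**, *39*, 55–61.
19. Tortorella, M. Comparing renewal processes, with application to reliability modeling. Technometrics **1989**, *31* (3).
20. van der Vaart, A.W. *Asymptotic Statistics*; Cambridge University Press: Cambridge, 1998.
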